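# Worst-Case Communication Cost of the Gaussian Likelihood-Ratio Test: Θ(N² log N) Bits for Parallel Fusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider $N$ sensors, each observing one coordinate of a Gaussian vector whose mean and nonsingular covariance are known under each of two hypotheses. We ask how many bits they must send for a fusion center to match the centralized likelihood-ratio test (LRT) within a fixed tolerance $\delta<1/2$. For parallel fusion and large $N$, the answer in the worst case over all such networks is $\Theta(N^2\log N)$, although each sensor holds only one number. More generally, it is $\Theta(rN\log N)$ when the covariance matrices differ in rank at most $r$, uniformly for $1\le r\le N$. With unrestricted interaction, the worst network still requires $\Omega(N^2)$ bits. In contrast, $O(N\log N)$ bits always suffice to match a linear fusion rule. The lower bounds hold for arbitrary quantizers and fusion rules. They use networks with very strong interference, whose power the proof does not bound.**

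***Index Terms*—Communication complexity, correlated observations, distributed detection, interference alignment, linear fusion.**

## I. Introduction

In distributed detection, a fusion center decides between two hypotheses using compressed reports from several sensors. The benchmark is the likelihood-ratio test (LRT) applied to the uncompressed data. A basic design question is how much the sensors must transmit to come close to this benchmark.

For jointly Gaussian statistics, Quan, Ma, Cui, and Sayed [1] advocate linear fusion because it takes $O(N)$ operations, against $O(N^2)$ for the LRT. This compares two particular formulas. It leaves open whether every detector with near-optimal performance must pay a quadratic price, and whether that price appears on the sensor links. Converse results are difficult because good quantizers for dependent data can be complicated. Their design is NP-complete for general discrete distributions [2], and they behave irregularly even for two Gaussian sensors [3]. Sharp analyses are available in other settings, such as high-rate quantization of a fixed stationary process [4] and testing with independent data at different machines [5].

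In this correspondence, we show that the quadratic price is unavoidable in the worst case. For a fixed tolerance, matching the LRT by parallel fusion costs $\Theta(N^2\log N)$ bits, and interaction can save at most the logarithmic factor. The upper bound uses the known technique of modulo quantization [6], [7]. Our contribution is the lower bound, which is proved for strongly correlated sensors.

The closest converse results come from multiparty communication complexity. An $n\log n$ bound is known for a single modular sum among $n$ parties [8]. Woodruff and Zhang [9] bound the cost of estimating the norm of a sum of $n$ vectors. Hosseini, Lovett, and Yaroslavtsev [10] use Fourier analysis to turn protocols for such sums into linear sketches, and we follow their general approach.

In [9] and [10], however, each party holds a whole vector. Here it holds a scalar, so its contribution lies on a known line. One message might then serve many linear forms at once, as in real interference alignment [11]. The main difficulty is to exclude this when the number of relevant forms is proportional to $N$. We do so with a new rank inequality, proved by a multivariate version of the Wronskian method of [12]. Combining such rank bounds with a Brascamp–Lieb inequality is an idea from list recovery [13], and related Fourier sums arise in leakage-resilient secret sharing [14], [15]. An entropy argument then supplies the factor $\log N$.

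*Notation:* Logarithms are to base 2 unless written $\ln$; $|\cdot|$ denotes the Euclidean norm or the size of a set; $\dim$ denotes dimension over $\mathbb Q$; $C$ denotes an absolute constant that may change between occurrences.

## II. System Model

A *network* consists of $N$ sensors. Sensor $i$ observes the coordinate $u_i$ of

$$
\mathbf u\sim\begin{cases}\mathcal N(\boldsymbol\mu_0,\boldsymbol\Sigma_0),&\mathcal H_0\\ \mathcal N(\boldsymbol\mu_1,\boldsymbol\Sigma_1),&\mathcal H_1\end{cases}\tag{1}
$$

where $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1\succ\mathbf 0$. All parameters are known to the designer. The probabilities of false alarm and detection are $P_f$ and $P_d$.

### A. Fusion Schemes

In a *parallel scheme*, each sensor sends a fixed-length message computed from its own observation. The lengths may differ, and their sum is the cost $B$. In an *interactive scheme*, the sensors broadcast at most $B$ bits in total, and each bit and its sender may depend on all earlier bits. Private and shared randomness are allowed in both cases. The fusion center may apply any rule to what it receives.

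A scheme *matches* a test within $\delta$ if some fusion rule has $P_f$ at most $\delta$ higher and $P_d$ at most $\delta$ lower than that test. It is *$\delta$-optimal* if it matches every test based on $\mathbf u$ within $\delta$.

Let $B_{\rm par}(N,r,\delta)$ be the least $B$ such that every network with $\operatorname{rank}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\le r$ has a $\delta$-optimal parallel scheme of cost at most $B$. Define $B_{\rm int}(N,r,\delta)$ likewise for interactive schemes, so that $B_{\rm int}\le B_{\rm par}$. The choice $r=N$ places no restriction on the network.

### B. Quantized Linear Fusion

The following procedure conveys $k$ linear statistics $\mathbf W^T\mathbf u$.

**Algorithm 1: Modulo Quantization**

*Input:* $\mathbf W\in\mathbb R^{N\times k}$, a step $\Delta$, and an integer $K$.

*Step 1:* Sensor $i$ rounds each $W_{il}u_i/\Delta$ to an adjacent integer, independently at random and without bias.

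*Step 2:* It sends these $k$ integers modulo $K$.

*Step 3:* The center adds the messages and multiplies by $\Delta$. In each coordinate it selects the representative modulo $K\Delta$ nearest to $\mathbf W^T(\boldsymbol\mu_0+\boldsymbol\mu_1)/2$.

**Theorem 1:** Let $0<\delta<1/2$ and $1\le k\le N$. For every network and every $\mathbf W\in\mathbb R^{N\times k}$, a parallel scheme with at most $Ck\log(N/\delta)$ bits per sensor matches every test based on $\mathbf W^T\mathbf u$ within $\delta$.

*Proof:* See Appendix A. ∎

The linear fusion rule of [1] is the case $k=1$.

## III. Communication Cost of the LRT

Our main result is the following.

**Theorem 2:** For each $0<\delta<1/2$ there are constants $c_\delta>0$, $N_\delta$, and $r_\delta$ such that, for all $N\ge N_\delta$,

$$
c_\delta\, rN\log N\le B_{\rm par}(N,r,\delta)\le C\,rN\log(N/\delta),\qquad 1\le r\le N,\tag{2}
$$

and

$$
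B_{\rm int}(N,r,\delta)\ge c_\delta\, rN,\qquad r_\delta\le r\le N.\tag{3}
$$

The lower bounds come from an interference cancellation problem. Let $N=n+d$ with $1\le d\le n/4$. Choose real numbers $\lambda_1,\dots,\lambda_n$ that are algebraically independent over $\mathbb Q$, as almost every choice is. Put

$$
\mathbf a_i=[1,\lambda_i,\dots,\lambda_i^{d-1}]^T,\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_n].
$$

Any $d$ columns of $\mathbf A$ are linearly independent.

Let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_n)$. There are $n$ *helper* sensors, and the $i$th observes the interferer $\sigma z_i$. The $d$ *main* sensors observe the coordinates of

$$
\sigma\mathbf A\mathbf z+\mathbf y,\qquad 
\mathbf y\sim\begin{cases}\mathcal N(\mathbf 0,\mathbf I_d),&\mathcal H_0\\ \mathcal N(\mathbf 0,(1+\tau)\mathbf I_d),&\mathcal H_1\end{cases}\tag{4}
$$

where $\tau>0$ and $\mathbf y$ is independent of $\mathbf z$. In this network, $\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$ has rank $d$, and $\mathbf y$ is a sufficient statistic.

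The Bhattacharyya coefficient $\rho$ of $\mathcal N(0,1)$ and $\mathcal N(0,1+\tau)$ satisfies

$$
\rho^4=1-\frac{\tau^2}{(2+\tau)^2},\qquad 1-\rho^{2k}\le \frac{k\tau^2}{4}\quad(k\ge1).\tag{5}
$$

Hence the best centralized value of $P_d-P_f$ lies between $1-\rho^d$ and $\tau\sqrt d/2$.

**Theorem 3:** There are absolute constants $C$ and $n_0$ with the following property. Fix $n\ge n_0$ and $d,\lambda_1,\dots,\lambda_n,\tau$ as above. For all sufficiently large $\sigma$ and all $B\ge n$, every scheme of cost at most $B$ for the network (4) satisfies

$$
P_d-P_f\le C\tau\sqrt{\frac{B}{n\log n}}+\frac1n\qquad\text{if it is parallel},\tag{6}
$$

$$
P_d-P_f\le C\tau\sqrt{\frac Bn}+\frac1n\qquad\text{if it is interactive}.\tag{7}
$$

Bound (6) holds even if the center receives the main sensors' observations free of charge.

We prove Theorem 3 in Sections IV and V.

*Proof of Theorem 2:* We have $\boldsymbol\Sigma_0^{-1}-\boldsymbol\Sigma_1^{-1}=\boldsymbol\Sigma_0^{-1}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\boldsymbol\Sigma_1^{-1}$. The likelihood ratio therefore depends on at most $\min(r+1,N)$ linear statistics. These are sufficient, so Theorem 1 gives the upper bound.

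For the lower bounds, take $d=\min(r,\lfloor N/5\rfloor)$, $n=N-d$, and $\eta=(1-2\delta)/4$. Choose $\tau$ so that $\rho^d=\eta$. By (5), $\tau\sqrt d$ is bounded in terms of $\delta$ alone.

A $\delta$-optimal scheme attains $P_d-P_f\ge1-\eta-2\delta=3\eta$. For large $N$, (6) gives $\max(B,n)\ge c'_\delta dn\log n$ in the parallel case, with $c'_\delta>0$. Similarly, (7) gives $\max(B,n)\ge c'_\delta dn$ in the interactive case. The right sides exceed $n$ once $N_\delta$ and $r_\delta$ are large enough. Since $d\ge r/10$ and $n\ge4N/5$, the claims follow. ∎

## IV. Spectrum of a Message

Suppose that each helper $i$ uses a periodic quantizer of frequency $\mathbf a_i^T\xi$. The center then learns the phase of the interference in direction $\xi$ and can cancel it there. Roughly speaking, a helper pays for the rational dimension of the set of frequencies it uses. We must show that many useful directions $\xi$ cannot have a low-dimensional image at every helper.

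Throughout this section, frequencies belong to an arbitrary real vector space $\mathcal F$, so that $\mathbf a_i^T\xi\in\mathcal F$ for $\xi\in\mathcal F^d$. We use the following discrete Brascamp–Lieb inequality.

**Lemma 1 ([16, Theorem 1.3]):** Let $L$ be a finitely generated torsion-free abelian group, let $\phi_1,\dots,\phi_M$ be homomorphisms defined on $L$, and let $0<\theta\le1$. Suppose that $\operatorname{rank}H\le\theta\sum_l\operatorname{rank}\phi_l(H)$ for every subgroup $H$. Then, for nonnegative functions $f_l$,

$$
\sum_{\xi\in L}\prod_l f_l(\phi_l\xi)^\theta\le\prod_l\Big(\sum_\omega f_l(\omega)\Big)^\theta .
$$

The next lemma limits alignment. It remains useful for subspaces of dimension as large as $n^{cn}$, for a small constant $c$, and we need that whole range.

**Lemma 2:** Let $H\subset\mathcal F^d$ be a $\mathbb Q$-subspace of finite dimension $D\ge1$. For every integer $s\ge1$,

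$$
\sum_{i=1}^n\dim(\mathbf a_i^TH)\ge\frac Ds\left(n-d+1-\frac{\log D}{\log(s+1)}\right).\tag{8}
$$

*Proof:* See Appendix B. ∎

Call functions $\psi_1,\dots,\psi_n:\mathcal F\to\mathbb C$ *$b$-admissible* if they are positive definite and, for some numbers $b_i$,

$$
\psi_i(0)=1,\qquad \sum_\omega|\psi_i(\omega)|^2\le2^{b_i},\qquad\sum_i b_i\le nb .
$$

In particular, $|\psi_i|\le1$ and $b_i\ge0$. These functions will describe the helpers' posterior distributions given a message. Put $\Psi(\xi)=\prod_i\psi_i(\mathbf a_i^T\xi)$.

Any $d$ of the values $\mathbf a_i^T\xi$ determine $\xi$. Hölder's inequality, applied to the $n$ cyclic windows of $d$ consecutive helpers, therefore gives

$$
\sum_\xi|\Psi(\xi)|\le\sum_\xi|\Psi(\xi)|^{1/2}\le\sum_\xi|\Psi(\xi)|^{2d/n}\le2^{db}.\tag{9}
$$

Thus each set $\Lambda(w)=\{\xi:|\Psi(\xi)|\ge2^{-wn}\}$ is finite.

**Lemma 3:** Let $n\ge n_0$, and let the $\psi_i$ be $b$-admissible with $1\le b\le(n\log n)/32$. If $w_0$ is a positive integer with $2^{27}b/n\le w_0\le\sqrt n$, then

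$$
\dim\operatorname{span}\Lambda(w_0)\le4b\,2^{8w_0},\qquad\sum_{\xi\notin\Lambda(w_0)}|\Psi(\xi)|\le2^{-n/4}.\tag{10}
$$

*Proof:* See Appendix C. ∎

For a summable function $\beta$ on $\mathcal F^d$, define

$$
\|\beta\|_*=\int\Big|\sum_\xi\beta(\xi)\chi(\xi)\Big|\,d\chi\ \le\ \sum_\xi|\beta(\xi)|.
$$

Here $d\chi$ is Haar probability measure on the characters of any subgroup containing the support of $\beta$, taken with the discrete topology. The choice of subgroup does not affect the value.

**Lemma 4:** Let $n$, $b$, and the $\psi_i$ be as in Lemma 3. Let $\pi:\mathcal F^d\to\mathbb R^d$ be linear, and put $G_v(\xi)=e^{-v|\pi\xi|^2/2}$. Then

$$
\|(G_{1+\tau}-G_1)\Psi\|_*\le C\tau\sqrt{b/\log n}+2^{-n/4}.\tag{11}
$$

*Proof:* See Appendix D. ∎

It remains to connect admissible functions with arbitrary quantizers, which may change with $\sigma$. We use a profile decomposition in the spirit of [17]. Fix a sequence $\sigma_\nu\to\infty$ and a free ultrafilter on the indices $\nu$. All limits in $\nu$, including $o(1)$ terms, are taken along this ultrafilter with $n$ fixed.

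In the space of real sequences, let $\mathcal F$ be a linear complement of the subspace of sequences with a finite limit. Every nonzero $\omega\in\mathcal F$ then satisfies $|\omega_\nu|\to\infty$. For $\xi\in\mathcal F^d$, write $G_v^\nu(\xi)=e^{-v|\xi_\nu/\sigma_\nu|^2/2}$.

Given measurable functions $g_i^\nu:\mathbb R\to[0,1]$, let $\gamma_i(\cdot,\omega)$ be the weak-star limit in $L^\infty(\mathbb R)$ of $g_i^\nu(z)e^{-\mathrm i\omega_\nu z}$. Define

$$
\gamma(\mathbf z,\xi)=\prod_i\gamma_i(z_i,\mathbf a_i^T\xi),\qquad p(\mathbf z)=\gamma(\mathbf z,0).
$$

**Lemma 5:** Only countably many of the functions $\gamma(\cdot,\xi)$ are nonzero, and the following statements hold.

i) For almost every $\mathbf z$, we have $\sum_\xi|\gamma(\mathbf z,\xi)|\le p(\mathbf z)^{1/2}$. If also $p(\mathbf z)\ge2^{-nb}$, the functions $\psi_i=\gamma_i(z_i,\cdot)/\gamma_i(z_i,0)$ are $b$-admissible.

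ii) Let $\mathbf y\sim\mathcal N(\mathbf 0,v\mathbf I_d)$ be independent of $\mathbf z$. For any measurable $g_0^\nu:\mathbb R^d\to[0,1]$,

$$
\mathbb E\Big[g_0^\nu\Big(\mathbf A\mathbf z+\frac{\mathbf y}{\sigma_\nu}\Big)\prod_{i=1}^ng_i^\nu(z_i)\Big]
=\mathbb E\Big[g_0^\nu(\mathbf A\mathbf z)\sum_\xi G_v^\nu(\xi)\gamma(\mathbf z,\xi)e^{\mathrm i\xi_\nu^T\mathbf A\mathbf z}\Big]+o(1).\tag{12}
$$

iii) For any numbers $\alpha_\nu(\xi)$ of modulus at most 1,

$$
\mathbb E\Big|\sum_\xi\alpha_\nu(\xi)\gamma(\mathbf z,\xi)e^{\mathrm i\xi_\nu^T\mathbf A\mathbf z}\Big|=\mathbb E\|\alpha_\nu\gamma(\mathbf z,\cdot)\|_*+o(1).\tag{13}
$$

*Proof:* See Appendix E. ∎

## V. Proof of the Lower Bounds

Put $b=2B/n+2\le4B/n$. We may assume $b\le(n\log n)/32$ for (6) and $b\le2^{-27}n$ for (7). Outside these ranges, the centralized bound $\tau\sqrt d/2$ proves the claims with a suitable $C$.

Only finitely many values of $B$ remain. If the theorem failed, one of them would admit violating schemes along a sequence $\sigma_\nu\to\infty$. It therefore suffices to prove (6) and (7) for $\lim(P_d-P_f)$ along any sequence of schemes, with an additive term smaller than $1/n$. Since $P_d-P_f$ is an average over the shared randomness, we may fix that randomness.

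In both cases below there are at most $2^B$ messages $m$. The probability of $m$ contains one factor $g_{m,i}^\nu(z_i)\in[0,1]$ for each helper. Let $\gamma_m$ and $p_m$ be the associated limits.

Call $(m,\mathbf z)$ *heavy* if $p_m(\mathbf z)\ge2^{-nb}$, and *light* otherwise. By Lemma 5 i), for almost every $\mathbf z$,

$$
\sum_{m:\,(m,\mathbf z)\text{ light}}\ \sum_\xi|\gamma_m(\mathbf z,\xi)|\le2^B2^{-nb/2}=2^{-n}.\tag{14}
$$

### A. Parallel Schemes

Let $m$ be the list of helper messages, and give the center $\mathbf x=\mathbf A\mathbf z+\mathbf y/\sigma_\nu$. Since $\sum_m\prod_ig^\nu_{m,i}(z_i)=1$, we have $\sum_m\mathbb E\,p_m(\mathbf z)=1$.

Let $g^\nu_{m,0}(\mathbf x)$ be the probability that the center decides $\mathcal H_1$. Apply (12) with $v=1$ and $v=1+\tau$, and then (13), to obtain

$$
P_d-P_f\le\sum_m\mathbb E\big\|(G^\nu_{1+\tau}-G^\nu_1)\gamma_m(\mathbf z,\cdot)\big\|_*+o(1).
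$$

For a heavy pair, $\gamma_m(\mathbf z,\cdot)=p_m(\mathbf z)\Psi$, and Lemma 4 applies with $\pi\xi=\xi_\nu/\sigma_\nu$. The light pairs are covered by (14). Hence

$$
\lim(P_d-P_f)\le C\tau\sqrt{b/\log n}+2^{-n/4}+2^{-n},
$$

which proves (6).

### B. Interactive Schemes

Now let $m$ be the whole transcript. Multiplying the conditional probabilities of its bits shows that its probability is $g^\nu_{m,0}(\mathbf x)\prod_ig^\nu_{m,i}(z_i)$, where $g^\nu_{m,0}$ collects the factors of the main sensors. These products sum to 1 for all $\mathbf x$ and $\mathbf z$.

Let $\bar g_m$ be the weak-star limit of $g^\nu_{m,0}$. Testing against product functions gives $\sum_m\bar g_m(\mathbf x)p_m(\mathbf z)=1$ for almost every $(\mathbf x,\mathbf z)$. Thus every vector in the essential range of $(\bar g_m)_m$ has inner product 1 with every vector in the essential range of $(p_m)_m$. Since $\mathbf A\mathbf z$ has a density,

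$$
\lim\sum_m\mathbb E\big[g^\nu_{m,0}(\mathbf A\mathbf z)p_m(\mathbf z)\big]=\sum_m\mathbb E\big[\bar g_m(\mathbf A\mathbf z)p_m(\mathbf z)\big]=1.\tag{15}
$$

For a heavy pair, apply Lemma 3 with $w_0=1$, and let $H_{m,\mathbf z}$ be the $\mathbb Q$-span of $\Lambda(1)$. Its dimension is at most $k=1024b$. Define

$$
q_{m,\mathbf z}(\mathbf y)=g^\nu_{m,0}(\mathbf A\mathbf z)\sum_{\xi\in H_{m,\mathbf z}}\gamma_m(\mathbf z,\xi)e^{\mathrm i\xi_\nu^T(\mathbf A\mathbf z-\mathbf y/\sigma_\nu)} .
$$

For a light pair, put $q_{m,\mathbf z}=0$. The Fourier series of a summable positive definite function is nonnegative, so $q_{m,\mathbf z}\ge0$. Moreover, $q_{m,\mathbf z}$ depends on at most $k$ real linear forms in $\mathbf y$.

For $\mathbf y\sim\mathcal N(\mathbf 0,v\mathbf I_d)$, let $P_v(m)$ be the probability of $m$, and let $\widetilde P_v(m)=\mathbb E\,q_{m,\mathbf z}(\mathbf y)$. Equations (10), (12), (14), and (15) give, for each fixed $v$,

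$$
\sum_m|P_v(m)-\widetilde P_v(m)|\le\varepsilon+o(1),\qquad\varepsilon=2^{-n/4}+2^{-n}.\tag{16}
$$

The geometric mean of the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+\tau)$ is $\rho$ times the density of $\mathcal N(0,v_*)$, where $v_*=(2+2\tau)/(2+\tau)$. Apply the Cauchy–Schwarz inequality on the subspace on which $q_{m,\mathbf z}$ depends, and then in $\mathbf z$. This yields

$$
\sqrt{\widetilde P_1(m)\widetilde P_{1+\tau}(m)}\ \ge\ \rho^k\widetilde P_{v_*}(m).
$$

By (16), the sum of the left side over $m$ is at least $\rho^k(1-\varepsilon)-o(1)$.

For nonnegative vectors, $\|P-P'\|_1^2\le(\|P\|_1+\|P'\|_1)^2-4(\sum\sqrt{PP'})^2$. Using (16) again, together with (5),

$$
\lim(P_d-P_f)\le\sqrt{(1+\varepsilon)^2-\rho^{2k}(1-\varepsilon)^2}+\varepsilon\le\frac{\tau\sqrt k}{2}+2\sqrt\varepsilon+\varepsilon .
$$

This proves (7) and completes the proof of Theorem 3. ∎

## VI. Conclusion

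We have determined, up to factors depending only on the tolerance, the worst-case number of bits that a large parallel network needs to match the Gaussian LRT. It is $N^2\log N$, whereas linear fusion never needs more than order $N\log N$. The factor of $N$ that separates the two detectors in operation count [1] thus also separates them in worst-case communication, whatever quantizers are used.

Two questions remain open. For interactive schemes, our bounds differ by a factor of $\log N$. Also, the proof gives no upper bound on the interference level $\sigma$ needed in Theorem 3. A very large level is unavoidable: for $|\lambda_i|\le1$, ordinary uniform quantization recovers $\mathbf y$ accurately with $O(\log(\sigma N))$ bits per sensor.

## Appendix A: Proof of Theorem 1

Put $\varepsilon=\delta/6$. Discard dependent columns of $\mathbf W$ and change basis so that $\mathbf W^T\mathbf u$ has covariance $\mathbf I$ under the equal mixture of the two hypotheses. Let $\mathbf y$ be this statistic minus its mixture mean. Then $\mathbb E|\mathbf y|^2\le2k$ under either hypothesis.

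Run Algorithm 1 with $\Delta=\varepsilon^4/N^2$ and $K=\lceil2N^3/\varepsilon^5\rceil$. Given $\mathbf u$, the total rounding error $\mathbf e$ has mean zero and mean square at most $(\varepsilon^4/N)^2$. The center recovers $\mathbf y+\mathbf e$ whenever $|\mathbf y+\mathbf e|<N/\varepsilon$. By Markov's inequality, this fails with probability at most $\varepsilon$.

Suppose first that both covariance matrices of $\mathbf y$ are at least $\varepsilon^4\mathbf I$. The center adds independent Gaussian noise of covariance $(\varepsilon^3/N)^2\mathbf I$. With this noise present, removing $\mathbf e$ changes the distribution by at most $N\,\mathbb E|\mathbf e|/\varepsilon^3\le\varepsilon$ in total variation. Removing the noise as well changes it by at most another $\varepsilon$, by Pinsker's inequality. Applying the given test therefore reproduces $P_f$ and $P_d$ within $3\varepsilon$.

Otherwise, some unit projection of $\mathbf y$ has variance below $\varepsilon^4$ under one hypothesis $\mathcal H_j$. Center this projection at its $\mathcal H_j$ mean. Its mixture variance is 1, so under the other hypothesis it has standard deviation at least $1/2$ or absolute mean at least 1. In both cases its density on $[-1/2,1/2]$ is at most 1.

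Decide $\mathcal H_j$ when the recovered projection lies in $[-\varepsilon,\varepsilon]$. By Chebyshev's inequality and this density bound, both error probabilities are at most $6\varepsilon$. Such a rule matches every test within $\delta$. ∎

## Appendix B: Proof of Lemma 2

*1) Polynomial representation.* Identify $\xi$ with $\sum_{l=1}^d\xi_lt^{l-1}$, so that $\mathbf a_i^T\xi$ is its value at $t=\lambda_i$. The coefficients of the elements of $H$ span a finite-dimensional space over $\mathbb Q(\lambda_1,\dots,\lambda_n)$. Choose a basis of that space which clears all denominators, and replace the basis vectors by distinct powers of a new variable $\zeta$.

By algebraic independence, we may treat the $\lambda_i$ as indeterminates. Thus $H$ becomes a space of polynomials in $\mathbb Q[t,\lambda_1,\dots,\lambda_n,\zeta]$ of degree less than $d$ in $t$. The condition $\mathbf a_i^T\xi=0$ becomes divisibility by $\mu_i=\lambda_i-t$.

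Consider the derivations

$$
\partial_0=\partial_t+\sum_i\partial_{\lambda_i},\qquad\partial_i=\partial_{\lambda_i}\ \ (1\le i\le n),\qquad\partial_{n+1}=\partial_\zeta .
$$

They are the partial derivatives in the coordinates $(t,\mu_1,\dots,\mu_n,\zeta)$. In particular, $\partial_j\mu_i=0$ for $j\ne i$. None of them raises the degree in $t$, measured in the original coordinates.

*2) A nonzero Wronskian.* Let $f_1,\dots,f_D$ be a basis of $H$. For $\alpha\in\mathbb Z_{\ge0}^{n+2}$, form the row $R_\alpha=(\partial^\alpha f_1,\dots,\partial^\alpha f_D)$.

These rows have rank $D$ over the field of rational functions. Otherwise, evaluate a nonzero annihilating vector at a rational point where it is defined and nonzero. The result is a nontrivial rational combination of the $f_j$ whose derivatives all vanish at that point, which is impossible.

Order the indices by graded lexicographic order. Let $\mathcal A$ consist of the $D$ indices whose rows are not spanned by earlier rows. Differentiating a dependence relation shows that the complement of $\mathcal A$ is closed under increasing any coordinate. Hence $\mathcal A$ is downward closed. The polynomial

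$$
W=\det(R_\alpha)_{\alpha\in\mathcal A}
$$

is nonzero and has degree at most $(d-1)D$ in $t$.

*3) Zeros of the Wronskian.* Fix $i$ and put $D_i=\dim(\mathbf a_i^TH)$. After a rational change of basis, the first $D-D_i$ polynomials $f_j$ are divisible by $\mu_i$.

Partition $\mathcal A$ into chains along which only $\alpha_i$ varies. On a chain of length $\ell$, this coordinate takes the values $0,\dots,\ell-1$. For every polynomial $f$, telescoping gives

$$
\sum_{j=0}^{\ell-1}\frac{(-\mu_i)^j}{j!}\,\partial_i^j(\mu_if)=\frac{(-1)^{\ell-1}\mu_i^\ell}{(\ell-1)!}\,\partial_i^{\ell-1}f .
$$

Replace the bottom row of each chain by this combination of the chain's rows. The determinant is unchanged, and the first $D-D_i$ entries of the new row are divisible by $\mu_i^\ell$.

In each term of the determinant expansion, at most $D_i$ of the new rows use the remaining columns. Let $M_i$ be the number of points of $\mathcal A$ on chains longer than $s$. Any $D_i$ chains contain at most $sD_i+M_i$ points, so $\mu_i$ divides $W$ to order at least $D-sD_i-M_i$. The $\mu_i$ are pairwise coprime and have degree one in $t$. Therefore

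$$
\sum_{i=1}^n(D-sD_i-M_i)\le(d-1)D.\tag{17}
$$

*4) Long chains are rare.* Choose $\alpha$ uniformly from $\mathcal A$. The Shannon entropy of $\alpha_i$ given all other coordinates is the expected logarithm of its chain length. It is therefore at least $(M_i/D)\log(s+1)$. By the chain rule, these conditional entropies sum to at most $\log D$. Hence $\sum_iM_i\le D\log D/\log(s+1)$, and (17) gives (8). ∎

## Appendix C: Proof of Lemma 3

On a torus, let $h$ denote differential entropy in nats relative to Haar probability measure. A density $f$ has entropy between $-\ln\|f\|_2^2$ and 0.

We first record Chang's bound [18], with the entropy proof of [19]:

$$
\dim\operatorname{span}\{\omega:|\psi_i(\omega)|\ge\varepsilon\}\le b_i/\varepsilon^2.\tag{18}
$$

Take rationally independent $\omega_1,\dots,\omega_q$ in this set. By the theorems of Herglotz and Parseval, the restriction of $\psi_i$ to the group they generate is the Fourier transform of a density on a $q$-dimensional torus with entropy at least $-b_i$.

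The $l$th marginal has entropy at most $-|\psi_i(\omega_l)|^2$. This follows from the Gibbs variational inequality and the bound $\frac1{2\pi}\int_0^{2\pi}e^{a\cos x}dx\le e^{a^2/4}$, with $a=2|\psi_i(\omega_l)|$. Subadditivity of entropy now gives $q\varepsilon^2\le b_i$.

*1) The dimension bound.* Suppose that $\Lambda(w_0)$ contains $D=\lfloor4b\,2^{8w_0}\rfloor+1$ independent elements, spanning $H$. For large $n$ we have $\log D\le n/4$, so (8) with $s=1$ gives $\sum_i\dim(\mathbf a_i^TH)\ge nD/2$.

Each of these elements satisfies $|\psi_i(\mathbf a_i^T\xi)|<2^{-4w_0}$ for at most $n/4$ indices $i$. By (18), the same sum is at most $nD/4+nb\,2^{8w_0}$. This contradicts the choice of $D$.

*2) The size of a level set.* Put $w_1=\lfloor(n\log n)/32\rfloor$, and let $1\le w\le w_1+1$. Each $\xi\in\Lambda(w)$ satisfies $|\psi_i(\mathbf a_i^T\xi)|\ge2^{-2w}$ for at least $n/2\ge d$ indices. By (18), the elements that do so on a specified set of $d$ indices span a space of dimension at most $nb\,2^{4w}$. Consequently,

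$$
\dim\operatorname{span}\Lambda(w)\le2^n\,nb\,2^{4w}\le2^{2n+4w}.
$$

Put $s_w=\lfloor2^{8+16w/n}\rfloor\le512\sqrt n$. By (8), every subspace $H$ of this span satisfies $\sum_i\dim(\mathbf a_i^TH)\ge n\dim H/(2s_w)$. Apply Lemma 1 to the group generated by $\Lambda(w)$, with $f_i=|\psi_i|^2$ and $\theta=2s_w/n\le1$. We obtain

$$
\log|\Lambda(w)|\le2s_w(b+2w).\tag{19}
$$

*3) The tail.* For integers $w_0\le w\le w_1$ and large $n$, (19) implies $\log|\Lambda(w+1)|\le wn/2$. When $w<n$, use $s_{w+1}\le2^{24}$ and $b\le2^{-27}wn$. When $w\ge n$, use $s_{w+1}\le512\sqrt n$ and $b\le w\log n$.

The sets $\Lambda(w+1)\setminus\Lambda(w)$ in this range thus contribute at most $\sum_{w\ge1}2^{-wn/2}$ to the sum in (10). By (9), the complement of $\Lambda(w_1+1)$ contributes at most

$$
2^{-(w_1+1)n/2}\,2^{db}\le2^{-(n^2\log n)/128}.
$$

The total is below $2^{-n/4}$ for large $n$. ∎

## Appendix D: Proof of Lemma 4

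We use standard entropy sumset inequalities (see, e.g., [20]). For independent torus-valued variables with $h(X)>-\infty$, conditioning and data processing give

$$
0\le h(X+U+V)-h(X+U)\le h(X+V)-h(X).\tag{20}
$$

If $X$ is independent of the pair $(U,V)$, then

$$
h(U-V)+h(X)\le h(U+X)+h(V+X).\tag{21}
$$

Indeed, the right side is at least the joint entropy $h(U+X,V+X)=h(U-V,V+X)$, which is at least the left side.

*1) Reduction to a torus.* Apply Lemma 3 with $w_0=\lceil n^{1/4}\rceil$. Let $L\cong\mathbb Z^D$ be the group generated by $\Lambda(w_0)$. Frequencies outside $L$ contribute at most $2^{-n/4}$ to (11). We may assume $D\ge1$, and we have $\log D\le Cn^{1/4}$.

Use (8) with $s=1$, together with $\dim(\mathbf a_i^TH)\le\dim H$. For every set $J$ of helpers and every subspace $H$ of the span of $L$,

$$
\sum_{i\in J}\dim(\mathbf a_i^TH)\ge(|J|-0.3n)\dim H.\tag{22}
$$

Let $\mathbb T$ be the torus of characters of $L$, written additively. Take independent $X_i\in\mathbb T$ with Fourier coefficients $\psi_i(\mathbf a_i^T\xi)$. Put $S_i=X_1+\dots+X_i$ and $S=S_n$.

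Define the homomorphism $\iota:\mathbb R^d\to\mathbb T$ by $(\iota\mathbf y)(\xi)=e^{\mathrm i(\pi\xi)^T\mathbf y}$. Let $Z_v$ be the image under $\iota$ of an independent $\mathcal N(\mathbf 0,v\mathbf I_d)$ vector. The density $f_v$ of $S+Z_v$ has Fourier coefficients $G_v\Psi$ on $L$. We must prove

$$
\|f_{1+\tau}-f_1\|_1\le C\tau\sqrt{b/\log n}.\tag{23}
$$

*2) Many helpers add little entropy.* Apply Lemma 1 to the first $n'=\lceil n/2\rceil$ helpers. By (22), we may take $\theta=5/n$. Since $|\psi_i|\le1$, the density of $S_{n'}$ has squared $L^2$ norm at most $2^{5b}$. Thus $h(S_{n'})\ge-5b$, and the nonnegative increments $h(S_i)-h(S_{i-1})$, $i>n'$, sum to at most $5b$.

Let $J$ consist of those $i>n'$ with increment at most $200b/n$ and with $b_i\le40b$. Markov's inequality gives $|J|\ge0.4n$. For $i\in J$ and an independent copy $X_i'$, (20) gives

$$
h(S+X_i')-h(S)\le h(S_{i-1}+X_i')-h(S_{i-1})\le200b/n.\tag{24}
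$$

By (22), the average of $\dim(\mathbf a_i^TH)$ over $i\in J$ is at least $(\dim H)/4$ for every $H$.

*3) A short list of helpers suffices.* Put $t_0=\lceil\log(4D)\rceil$ and $M=32t_0\le Cn^{1/4}$. We claim that there are $i_1,\dots,i_M\in J$, possibly repeated, such that

$$
\sum_{l=1}^M\dim(\mathbf a_{i_l}^TH)\ge t_0\dim H\tag{25}
$$

for every subspace $H$ of the span of $L$. We build the list greedily. For the current list and an integer $t$, define

$$
V_t(H)=t\dim H-\sum_l\dim(\mathbf a_{i_l}^TH),\qquad F(t)=\max_HV_t(H),\qquad\Phi=\sum_{t\ge1}2^{-t}F(t).
$$

Then $F(t)=0$ for $t\le0$, and $\Phi=2D$ for the empty list. Also, $V_t(H+K)+V_t(H\cap K)\ge V_t(H)+V_t(K)$ for all subspaces $H$ and $K$.

Let $K$ maximize $V_{t-1}$, so that $\dim K\ge F(t-1)-F(t-2)$. Given $H$, put $e=\dim K-\dim(H\cap K)$. The choice of $K$ gives $V_t(K)-V_t(H\cap K)\ge e$, and hence $V_t(H)\le F(t)-e$. For every $i$ we also have $\dim(\mathbf a_i^TH)\ge\dim(\mathbf a_i^TK)-e$. It follows that

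$$
V_t(H)-\dim(\mathbf a_i^TH)\le F(t)-\dim(\mathbf a_i^TK).
$$

Appending a uniformly random $i\in J$ therefore lowers $F(t)$ by at least $(F(t-1)-F(t-2))/4$ on average. Summing over $t$, some choice of $i$ lowers $\Phi$ by at least $\Phi/16$. After $M$ steps,

$$
F(t_0)\le2^{t_0}\cdot2D\,(15/16)^{32t_0}<1 .
$$

Since $F(t_0)$ is a nonnegative integer, it is zero, which proves (25).

Let $Y$ be the sum of independent copies of $X_{i_1},\dots,X_{i_M}$. Lemma 1 with $\theta=1/t_0$ gives $h(Y)\ge-1280b$.

*4) The logarithmic gain.* Let $Y_j$ be a sum of $j$ independent copies of $Y$. The entropies $h(Y_1),h(Y_3),h(Y_9),\dots$ are nondecreasing and lie in $[-1280b,0]$. Hence some $j\le\sqrt n$ satisfies $h(Y_{3j})-h(Y_j)\le Cb/\log n$.

Let $X,X',X''$ be copies of $Y_j$, independent of each other and of all earlier variables. Two applications of (21) give

$$
h(X'+2X)+h(X)\le h(Y_{3j})+h(X''-X),
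$$

$$
h(X''-X)+h(X)\le2h(Y_{2j})\le2h(Y_{3j}).
$$

Therefore

$$
h(X'+2X)-h(X)\le Cb/\log n.\tag{26}
$$

We next use dilation by 2, in a form dual to its use for subsets of $\mathbb Z^D$ in [21]. Let $\widetilde X$ be a uniformly chosen solution of $2\widetilde X=X'$. Its law is invariant under the kernel of the doubling map, so $h(\widetilde X+U)=h(X'+2U)$ for every independent $U$. Since $2Z_{1/8}$ has the law of $Z_{1/2}$, (20) and (26) yield

$$
\begin{aligned}
h(X+Z_{1/2})&=h(\widetilde X+Z_{1/8})\le h(\widetilde X+X+Z_{1/8})\\
&\le h(X+Z_{1/8})+h(\widetilde X+X)-h(X)\\
&\le h(X+Z_{1/8})+Cb/\log n .
\end{aligned}\tag{27}
$$

The variable $X$ is a sum of $jM\le Cn^{3/4}$ independent copies of variables $X_i$ with $i\in J$. By (20) and (24), $h(S+X)-h(S)\le Cb\,n^{-1/4}$. Write $Z_{1/2}$ as the independent sum $Z_{1/8}+Z_{3/8}$, and use (20) and (27):

$$
\begin{aligned}
h(S+Z_{1/2})-h(S+Z_{1/8})&\le h(S+X+Z_{1/2})-h(S+Z_{1/8})\\
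&\le\big[h(X+Z_{1/2})-h(X+Z_{1/8})\big]+\big[h(S+X)-h(S)\big]\\
&\le Cb/\log n .
\end{aligned}\tag{28}
$$

*5) From entropy to total variation.* Let $\nabla$ denote the gradient along $\iota(\mathbb R^d)$. For $v>0$, all derivatives of $f_v$ in these directions have absolutely convergent Fourier series, and $\partial_vf_v=\frac12\nabla\cdot\nabla f_v$. The quantity $\|\nabla f_v\|_1=\int|\nabla f_v|$ is nonincreasing in $v$, because convolution contracts it.

For $\epsilon>0$, integration by parts and the Cauchy–Schwarz inequality give

$$
-\frac{d}{dv}\int(f_v+\epsilon)\ln(f_v+\epsilon)=\frac12\int\frac{|\nabla f_v|^2}{f_v+\epsilon}\ge\frac{\|\nabla f_v\|_1^2}{2(1+\epsilon)} .
$$

Integrate over $1/8\le v\le1/2$ and let $\epsilon\to0$. By (28), $\|\nabla f_{1/2}\|_1^2\le Cb/\log n$.

Finally, let $v\ge1$ and $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I_d/2)$. Gaussian integration by parts gives

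$$
\partial_vf_v(x)=\mathbb E\big[\mathbf y^T\nabla f_{v-1/2}(x+\iota\mathbf y)\big].
$$

Integrate in $x$, using translation invariance and $\mathbb E|\mathbf y^T\mathbf c|\le|\mathbf c|$ for a fixed vector $\mathbf c$. This gives $\|\partial_vf_v\|_1\le\|\nabla f_{1/2}\|_1$. Integration over $1\le v\le1+\tau$ proves (23). ∎

## Appendix E: Proof of Lemma 5

*Part i).* For a finite set $\Omega\subset\mathcal F$, put $P_i^\nu(z)=\sum_{\omega\in\Omega}\gamma_i(z,\omega)e^{\mathrm i\omega_\nu z}$. For every nonnegative $f\in L^1(\mathbb R)$, the Riemann–Lebesgue lemma and the definition of $\gamma_i$ give

$$
\lim\int f|P_i^\nu|^2=\lim\int fg_i^\nu\overline{P_i^\nu}=\int f\sum_{\omega\in\Omega}|\gamma_i(\cdot,\omega)|^2.\tag{29}
$$

Expand $\int f|g_i^\nu-P_i^\nu|^2\ge0$ and use $(g_i^\nu)^2\le g_i^\nu$. We obtain, almost everywhere,

$$
\sum_{\omega\in\Omega}|\gamma_i(z,\omega)|^2\le\gamma_i(z,0)\le1.\tag{30}
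$$

Thus only countably many $\gamma_i(\cdot,\omega)$ are nonzero. Take the others to be identically zero. Then (30) holds for the full sum, and only countably many $\gamma(\cdot,\xi)$ are nonzero.

The weak-star limit of $g_i^\nu(z)|\sum_\omega c_\omega e^{-\mathrm i\omega_\nu z}|^2$ is nonnegative for every finite sum. Use complex rational coefficients, and frequencies in the countable group generated by the support of $\gamma_i$. For almost every $z$, this shows that $\gamma_i(z,\cdot)$ is positive definite on that group. It vanishes elsewhere, so it is positive definite on $\mathcal F$.

If $p(\mathbf z)=0$, then (30) forces $\gamma(\mathbf z,\cdot)=0$. Otherwise we may take $b_i=-\log\gamma_i(z_i,0)$, and (9) gives $\sum_\xi|\gamma(\mathbf z,\xi)|\le p(\mathbf z)^{1-d/n}\le p(\mathbf z)^{1/2}$.

*Part ii).* Let $\varphi$ be the standard Gaussian density. For $f_i\in L^1\cap L^2$, let $T(f_1,\dots,f_n)$ be the density of the image under $\mathbf A$ of the measure $\prod_if_i(z_i)\,d\mathbf z$. Its Fourier transform is $\prod_i\hat f_i(\mathbf a_i^T\eta)$. For any set $I$ of $d$ indices, Plancherel's theorem gives

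$$
\|T(f_1,\dots,f_n)\|_2\le C_{\mathbf A}\prod_{i\in I}\|f_i\|_2\prod_{i\notin I}\|\hat f_i\|_\infty,\tag{31}
$$

where $C_{\mathbf A}$ depends only on $\mathbf A$.

Let $F^\nu$ be the value of $T$ at $f_i=\varphi g_i^\nu$, and let $F_\xi$ be its value at $f_i=\varphi\gamma_i(\cdot,\mathbf a_i^T\xi)$. By part i), both $F^\nu$ and $\sum_\xi|F_\xi|$ are dominated by the Gaussian density of $\mathbf A\mathbf z$. We claim that

$$
\Big\|F^\nu(\mathbf x)-\sum_\xi F_\xi(\mathbf x)e^{\mathrm i\xi_\nu^T\mathbf x}\Big\|_1\to0.\tag{32}
$$

By this domination, it suffices to prove convergence in $L^2$.

Every real sequence $\theta_\nu$ is the sum of some $\omega\in\mathcal F$ and a sequence with a finite limit. Evaluating the Fourier transform along such a sequence shows that

$$
\lim\ \sup_\theta\Big|\int\varphi\,(g_i^\nu-P_i^\nu)e^{-\mathrm i\theta z}dz\Big|\le\sup_{\omega\notin\Omega}\|\varphi\gamma_i(\cdot,\omega)\|_1 .
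$$

By (30), the right side tends to zero as $\Omega$ exhausts the countable supports. By (29) and (30), the $L^1$ and $L^2$ norms of $\varphi g_i^\nu$ and $\varphi P_i^\nu$ have limits at most 1.

Replace $g_i^\nu$ by $P_i^\nu$ one index at a time, using (31) with that index outside $I$. The limiting $L^2$ error can be made arbitrarily small by enlarging $\Omega$.

Now expand $T(\varphi P_1^\nu,\dots,\varphi P_n^\nu)$ into terms indexed by $(\omega_1,\dots,\omega_n)\in\Omega^n$. For each term, choose $\xi\in\mathcal F^d$ with $\omega_i=\mathbf a_i^T\xi$ for $i\le d$. If this equality holds for every $i$, the term equals $F_\xi(\mathbf x)e^{\mathrm i\xi_\nu^T\mathbf x}$.

Otherwise, translate the Fourier variable by $\xi_\nu$. The first $d$ factors form a fixed $L^2$ function, the others are bounded, and at least one of them is shifted to infinity. By the Riemann–Lebesgue lemma, the term tends to zero in $L^2$. The terms of (32) omitted by $\Omega$ have arbitrarily small total $L^2$ norm, by domination. This proves (32).

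Convolve (32) with the law of $\mathbf y/\sigma_\nu$. Translation is continuous in $L^1$, so the term indexed by $\xi$ is multiplied by $G_v^\nu(\xi)$, up to an $o(1)$ error in $L^1$. These errors can be summed because $\sum_\xi\|F_\xi\|_1\le1$. Integrating against $g_0^\nu$ gives (12).

*Part iii).* By summability and $L^1$ approximation, we may assume that only finitely many $\gamma(\cdot,\xi)$ are nonzero and that they are bounded and continuous. We may also replace each $\alpha_\nu(\xi)$ by its limit.

Let $L$ be the group generated by these frequencies, and let $\chi_{\nu,\mathbf z}$ be its character $\xi\mapsto e^{\mathrm i\xi_\nu^T\mathbf A\mathbf z}$. For nonzero $\xi\in L$ we have $|\mathbf A^T\xi_\nu|\to\infty$. By the Riemann–Lebesgue lemma, the law of $(\mathbf z,\chi_{\nu,\mathbf z})$ converges weakly to the product of Gaussian measure and Haar measure. This gives (13). ∎
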